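# Testing Finite-State Visual Properties Can Require Nearly $n^2$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every regular property of strings is testable with a number of queries independent of the input length. We show that for $n\times n$ images, both standard analogues of regular languages contain properties for which a test saves almost nothing. There is a deterministic finite automaton, walking on a black and white image, whose property requires $n^2/(\log\log n)^{O(1)}$ queries. There is a tiling system whose black and white property requires $\Omega(n^2)$ queries. With a number of colors depending on $\gamma>0$, the second bound becomes $(1-\varepsilon-\gamma)n^2$ for distance $\varepsilon$, which is within $\gamma n^2+1$ of the upper bound for arbitrary properties. All bounds hold for adaptive tests with 2-sided error.

## 1 Introduction

> You see, but you do not observe.
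>
> A SCANDAL IN BOHEMIA
> *Arthur Conan Doyle*

Raskhodnikova [20] asked which properties of an image can be detected from a small number of its pixels. She showed that half-planes, convexity and connectedness have tests whose complexity does not depend on the image size. She also observed that the properties known to need linearly many queries had no evident geometric meaning. Her hardest visual property needed $\Omega(n^{1/2})$ of the $n^2$ pixels, and she asked for harder ones.

Any hard string property can be written into a matrix, so the question calls for a restriction on what counts as visual. A classical restriction is that the property be recognized by a single eye with finite memory, which sees one pixel at a time and cannot mark the image [11]. Another is that it be defined by a finite set of tiles with matching rules [15]. In one dimension, both give exactly the regular languages. Alon, Krivelevich, Newman and Szegedy [3] proved that these are testable with a constant number of queries.

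One might expect at least a polynomial saving in two dimensions. Both models pass little information across the boundary of a square, compared with its area. Moreover, properties defined by forbidden local patterns are testable with $O(n)$ queries [5]. We show that there is no such saving in either model.

### 1.1 Finite-State Properties in the Pixel Model

An *image* is an $n\times n$ matrix over a finite set of colors that does not depend on $n$. An image is *$\varepsilon$-far* from a property $\mathcal P$ if it differs in at least $\varepsilon n^2$ pixels from every $n\times n$ image in $\mathcal P$. An *$\varepsilon$-test* accepts images in $\mathcal P$ and rejects $\varepsilon$-far images, each with probability at least $2/3$. It knows $n$, may query pixels adaptively, and has unlimited computational power.

An *automaton* is a deterministic four-way finite automaton [11]. It starts in a corner. In each step, its state and the color under its head determine a new state and a move to an adjacent pixel. It senses the border, cannot write, and has no pebbles. An *automaton property* is the set of images on which a given automaton reaches an accepting state.

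A *tiling system* consists of a finite set of labels, a list of allowed $2\times2$ windows (including windows that overlap the border), and a map from labels to colors. Its property, a *tiling property*, consists of the images obtained from labelings in which all windows are allowed. These are the recognizable picture languages [15]. They are also the properties definable in existential monadic second-order logic over the grid [16].

We use one standard fact: *applying a fixed map on colors to an automaton property gives a tiling property* [17, 15].

### 1.2 Our Results

We prove three lower bounds, each for all sufficiently large $n$.

- For every $\varepsilon<1$, there is an automaton property whose $\varepsilon$-tests need $\Omega(n^2/(\log\log n)^{25})$ queries (theorem 1). The number of colors depends on $\varepsilon$.
- For every $\gamma>0$, there is a tiling property whose $\varepsilon$-tests need $(1-\varepsilon-\gamma)n^2$ queries, for all $\varepsilon$ at once (theorem 2). The number of colors depends on $\gamma$.
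- For every $\varepsilon<1/2$, two colors suffice for the first bound, and for a bound of $\Omega(n^2)$ for a tiling property (theorem 3).

The constant $1-\varepsilon$ is optimal. Every property has an $\varepsilon$-test that reads $\lfloor(1-\varepsilon)n^2\rfloor+1$ pixels and accepts if some image with the property agrees with them.

The hard properties are constructed for the proofs. The results concern the two classes, rather than a familiar individual property such as convexity.

The construction nests about $\log\log n$ levels of secret sharing, so that each square has little to report to the square containing it. Ordinarily, nesting has a price. If a fraction $\rho$ of the shares reveals nothing, then the secret can be altered by changing a fraction $1-\rho$ of them. Thus every level loses a constant factor in privacy or in distance. We avoid the loss by sharing many secrets with evenly spaced thresholds (section 2). We then show that one fixed automaton can verify the entire hierarchy (section 3). The lower bounds follow in section 4.

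### 1.3 Related Results in Property Testing

The tests of [20] have been improved and made tolerant [9, 10]. General constant-query results cover hereditary properties of images [2, 6]. For regular string properties, the optimal query complexity has been classified [4]. Fischer and Newman [14] gave a first-order property of labeled grids with no constant-query test.

The closest work on images is by Ben-Eliezer [5]. He tests every property defined by forbidden patterns of constant size with $O(n/\sqrt\varepsilon)$ queries. His polynomial lower bounds are for nonadaptive tests and alphabets that grow with $n$. We know of no published bound of the form $n^{2-o(1)}$ for automaton properties or tiling properties.

The linear lower bound for 3CNF properties [8] uses constraints arranged along an expander, which cannot be drawn in a grid at constant density. In the other direction, all properties of bounded-degree planar graphs are testable with constantly many queries [19]. That model allows edges to be rewired freely, so the result does not apply to images.

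### 1.4 Related Results in Coding and Picture Languages

Ben-Eliezer, Fischer, Levi and Rothblum [7] iterate Shamir's secret sharing [22] to obtain hard properties with short proofs of proximity. We take the idea of iterated sharing from them. Their bound loses a constant factor per level, and they use constantly many levels.

Codes of different rates are placed side by side in priority encoding transmission [1]. The codes in lemma 1 are expander codes [23] in the form studied by Roth and Skachek [21]; we include the short proof. Hierarchical tilings with growing scale factors appear in [13]. The correspondence between four-way automata and automata with two heads is discussed in [12].

## 2 Nested Secret Sharing

Linear algebra is over $\mathbb F_2$ unless stated otherwise. An *equation* says that the sum of a nonempty set of bits is zero.

### 2.1 One Level

We need codes with a nearly optimal tradeoff between dimension and distance, in which each bit occurs in few equations.

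**Lemma 1.** *Let $\kappa\ge16$, $1\le t\le\kappa-4$ and $b\ge2$ be integers, and let $f=4\kappa^4$. There is a linear code $C_t\subseteq(\mathbb F_2^f)^b$ of dimension at least $(t+1)bf/\kappa$ whose nonzero words have at least $(\kappa-3-t)b/\kappa$ nonzero entries. It is defined by equations in which each bit occurs at most $2f$ times.*

*Proof.* Let $\Delta=4\kappa^3\le2^\kappa$. By [18, theorem 1.1], there is a $\Delta$-regular bipartite multigraph with $b$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta=\Delta\kappa^{-3/2}$.

Put $\theta=1/\kappa$ and $\delta=(\kappa-2-t)/\kappa$. Label the edges by elements of $\mathbb F_{2^\kappa}$. Require the labels at each left vertex to lie in a Reed–Solomon code of redundancy $\theta\Delta$, and those at each right vertex to lie in one of redundancy $\delta\Delta$. An entry of the codeword consists of the $\Delta\kappa=f$ bits at a left vertex. The dimension is at least $(1-\theta-\delta)bf=(t+1)bf/\kappa$. Each vertex contributes at most $f$ binary equations, so each bit occurs in at most $2f$.

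Suppose $\mu>0$ edges have nonzero labels, and let $S$ and $T$ be the sets of their left and right endpoints. By the distance of the Reed–Solomon codes, $|S|\le\mu/(\theta\Delta)$ and $|T|\le\mu/(\delta\Delta)$. The expander mixing lemma gives
$$\mu\le\frac{\Delta|S||T|}{b}+\Delta\kappa^{-3/2}\sqrt{|S||T|}\le\frac{\mu|S|}{\delta b}+\frac{\mu}{\kappa\sqrt\delta}.$$
Hence $|S|/b\ge\delta-1/\kappa$. □

The next lemma shares $k$ secrets. Roughly, reading a given fraction of the shares exposes at most that fraction of the secrets. Changing a given fraction of the secrets changes at least that fraction of the shares.

**Lemma 2.** *Let $\kappa,b,f$ be as above, $k=\kappa-4$, and $1\le\ell\le b$. There is a system of equations on shares $z\in(\mathbb F_2^{kf})^b$ and secrets $s\in(\mathbb F_2^\ell)^k$ with the following properties. We say that $z$ encodes $s$ when the equations hold.*

*(a) If $z$ encodes $s$ and $s_t\neq0$, then at least $(k+1-t)b/\kappa$ shares are nonzero.*

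*(b) Let $E\subseteq\{1,\dots,b\}$. If $s_t=0$ for all $t\le\kappa|E|/b$, then $s$ is encoded by some $z$ that vanishes on $E$.*

*(c) Each bit of $z$ occurs in at most $2f+\ell$ equations, and each bit of $s$ in one.*

*Proof.* Fix $t\le k$ and choose a uniformly random linear map $\varphi_t:(\mathbb F_2^f)^b\to\mathbb F_2^\ell$. If $|E|<tb/\kappa$, the words of $C_t$ vanishing on $E$ form a space of dimension at least $bf/\kappa\ge3b$. The map fails to be onto on this space only if some nonzero combination of its $\ell$ coordinates vanishes there. This has probability at most $2^{\ell-3b}$. There are at most $2^b$ sets $E$, so we can fix a map $\varphi_t$ that is onto for all of them.

Split every share into $k$ parts of $f$ bits, and let $z^t$ be the word formed by the $t$th parts. The equations say that $z^t\in C_t$ and $\varphi_t(z^t)=s_t$ for each $t$.

Items (a) and (c) follow from lemma 1. For (b), take $z^t=0$ when $t\le\kappa|E|/b$. For every other $t$, use the surjectivity of $\varphi_t$. □

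### 2.2 Many Levels

Fix an integer $c\ge16$ and put $\alpha=1-7/c$. All implicit constants may depend on $c$. For $i\ge1$, let
$$\kappa_i=ci^2,\qquad k_i=\kappa_i-4,\qquad f_i=4\kappa_i^4,\qquad \ell_{i-1}=k_if_i,\qquad m_i=k_1\cdots k_i,$$
and let $m_0=1$. Since $\sum_i4/\kappa_i<6.6/c$,
$$\prod_i k_i/\kappa_i\ge\alpha.\tag{1}$$

The following parameters will describe the geometry. Put $n_0=1$ and
$$\beta_i=\kappa_{i+1}^3\big\lceil n_{i-1}^{1/20}\big\rceil,\qquad \tau_i=\Big\lfloor\frac{n_{i-1}}{\kappa_i}\Big\rfloor,\qquad g_i=\Big\lfloor\frac{\beta_in_{i-1}}{\kappa_i}\Big\rfloor,\qquad n_i=g_i+\beta_i(n_{i-1}+\tau_i).$$
Note that $\beta_i^2\ge\ell_i$ and $g_i\ge1$. Also, $\tau_1=0$ and $\tau_i\ge1$ for $i\ge2$.

Given a large $n$, let $L$ be the last index with $n_L\le n$. Then increase $\beta_L$, recomputing $g_L$ and $n_L$, as far as possible subject to $n_L\le n$.

**Proposition 1.** *The parameters satisfy the following.*

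*(a) $L\to\infty$ and $L=O(\log\log n)$.*

*(b) As $i\to\infty$ with $i\le L$, we have $m_i,\kappa_{i+2}\le n_{i-1}^{o(1)}$ and $\beta_i\le n_{i-1}^{0.11}$, uniformly in $n$.*

*(c) $\beta_1^2\cdots\beta_L^2\ge\alpha n^2$ for large $n$.*

*Proof.* We have $n_1\ge2$ and $n_i\ge n_{i-1}^{1.05}$. This gives (a) and the bounds on $m_i$ and $\kappa_{i+2}$. Before the adjustment, $\beta_i=n_{i-1}^{0.05+o(1)}$ and $n_i=n_{i-1}^{1.05+o(1)}$. Therefore $n\le n_{L-1}^{1.1025+o(1)}$, and the adjusted $\beta_L\le n/n_{L-1}$ also satisfies (b).

Increasing $\beta_L$ by one increases $n_L$ by at most $2n_{L-1}=o(n)$, so $n_L=(1-o(1))n$. Finally, $n_i\le\beta_in_{i-1}(1+2/\kappa_i)$ implies $\prod\beta_i^2\ge(1-6.6/c)n_L^2$. □

Consider a tree of *blocks* with one block of level $L$. Each block of level $i\ge1$ has $\beta_i^2$ children of level $i-1$, indexed by pairs $(u,v)$. Each block of level $i<L$ holds $m_i$ variables of $\ell_i$ bits each, called *symbols*.

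> **THE NESTED SYSTEM**
>
> 1. For each block of level $1\le i<L$ and each $j\le m_{i-1}$, the $j$th symbols of its children encode the $j$th group of $k_i$ symbols of the block. Use one fixed system from lemma 2 with $\kappa=\kappa_i$, $b=\beta_i^2$, $\ell=\ell_i$.
> 2. All symbols of level $L-1$ together encode a vector $s\in\mathbb F_2^{k_L}$, the *top secret*. Use lemma 2 with $\kappa=\kappa_L$, $b=\beta_L^2m_{L-1}$, $\ell=1$.

The encodings between two consecutive levels partition the symbols of each level into groups of equal size. Thus, inequalities between fractions can be averaged over these encodings. Let $e_t$ denote the $t$th unit vector of $\mathbb F_2^{k_L}$.

**Lemma 3.** *In every solution with top secret $e_t$, at least an $\alpha(k_L+1-t)/\kappa_L$ fraction of the symbols of level 0 are nonzero.*

*Proof.* By lemma 2(a), the fraction at level $L-1$ is at least $(k_L+1-t)/\kappa_L$.

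Suppose an encoding between levels $i-1$ and $i$ has $j>0$ nonzero secrets. One of them has index at most $k_i+1-j$. So the fraction of nonzero shares is at least $j/\kappa_i=(k_i/\kappa_i)(j/k_i)$. Hence the nonzero fraction at level $i-1$ is at least $k_i/\kappa_i$ times that at level $i$. Now apply (1). □

**Lemma 4.** *For $0\le i<L$, let $O_i$ consist of an $o_i$ fraction of the symbols of level $i$. If $1\le t\le k_L$ and $\sum_io_i<\alpha t/\kappa_L$, then some solution with top secret $e_t$ vanishes on every $O_i$.*

*Proof.* Define *exposed* symbols from the bottom up. All symbols in the sets $O_i$ are exposed. In addition, if an encoding in item 1 has a set $E$ of exposed shares, its secrets with indices at most $\kappa_i|E|/\beta_i^2$ are exposed.

The exposed fraction at level $i$ is at most $o_i$ plus $\kappa_i/k_i$ times the exposed fraction at level $i-1$. By (1), the exposed fraction at level $L-1$ is less than $t/\kappa_L$.

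Now assign values from the top down. By lemma 2(b), $e_t$ has an encoding that vanishes on the exposed symbols of level $L-1$. Once level $i$ vanishes on its exposed symbols, lemma 2(b) applies to each encoding below it. It gives values for level $i-1$ that also vanish on the exposed symbols. □

## 3 Verifying the System with an Automaton

An automaton cannot compute the symbols of higher levels, so they have to be present in the image. We store each of their bits as the parity of a large rectangle. The automaton can sweep the rectangle, while a test learns nothing about the bit from only a part of it.

We first describe a finite-state interpreter, then a program for it. Finally, we make the program expensive to modify.

### 3.1 The Interpreter

The interpreter receives a word $r$ over a fixed alphabet and an $|r|\times|r|$ bit matrix $B$. It has two heads $x,y$ on $r$, and it sees $r_x$, $r_y$ and $B_{x,y}$. It also has a one-bit accumulator.

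The word consists of instructions, blanks, *labels* $\langle W\rangle$ with binary names $W$, and *fields*. A field is a maximal run of a special letter. One head is *active*: it moves right, executing instructions and skipping everything else. The other head is *passive*. Initially both heads are on the first letter, $x$ is active, and the accumulator is 0.

> **INSTRUCTIONS**
>
> - LEFT($W$), RIGHT($W$): move the passive head in the given direction until it is on the first letter of a label $\langle W\rangle$. It stays if it is already there.
> - SWAP: exchange the roles of the heads.
> - READ$_a$, for $a\in\{1,2,3\}$: move each head right to the first field. Add to the accumulator all bits of $B$ in the product of the two fields. Leave the passive head in its field. Move the active head left to the nearest READ$_a$, and continue after it.
> - TEST: reject if the accumulator is 1.
> - ACCEPT: accept.

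Finitely many states suffice. In a search, the heads compare each label with the operand $W$ letter by letter, and then return to the opening delimiters. A product of two fields is swept row by row. The interpreter rejects if an instruction is malformed or a head leaves the word.

### 3.2 The Program

By lemma 2(c), a bit of a level $i$ symbol occurs in at most
$$d_i=2f_{i+1}+\ell_{i+1}+1$$
equations of the nested system. We give it $d_i$ *cells*. All cells will be pairwise disjoint rectangles in $B$.

We say that $B$ *represents* a solution if the parity of every cell equals the value of its bit. Let $\mathcal B_s$ be the set of matrices that represent a solution with top secret $s$.

**Lemma 5.** *There is a constant $D$, depending only on $c$, such that for all large $n$ there are a word $r$ of length $Dn$ and a placement of disjoint cells with the following properties. Cut $r$ into $n$ pieces of length $D$, and cut $B$ accordingly into $n^2$ patches.*

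*(a) The interpreter accepts $(r,B)$ if and only if $B\in\mathcal B_0$.*

*(b) The cells of a level 0 block lie in one patch, called primary, and different blocks use different patches. Whether a patch is primary is a fixed function of its two pieces.*

*(c) For $1\le i<L$, each cell of level $i$ has area at least $D^2g_i^2/(36m_i\ell_id_i)$.*

*(d) The word $r$ has a description of $\lceil n^{1/4}\rceil$ bits. Given this description and $n$, a fixed multitape Turing machine writes $r$ in time $O(n)$.*

*Proof.* **Routines.** Reserve the first cell of each bit for the equation, if any, in which the bit is part of a secret. Assign distinct remaining cells to the equations in which it is part of a share.

All blocks of one level have the same routines. For each cell $\xi$ of the block, routine GET($\xi$) reads $\xi$, adding its parity to the accumulator, and returns. There is one more routine.

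> **ROUTINE CHECK**
>
> 1. Call CHECK in every child.
> 2. For every two consecutive cells of the same bit of this block, read both and test.
> 3. For every equation on the symbols of the children (items 1 and 2 of the nested system), add up its assigned cells and test. Read cells of this block directly, and call GET for cells of the children. Omit bits of the top secret.
> 4. Return, or accept if the level is $L$.

Unroll the loops. Each routine becomes a list of *steps* of five kinds: read, test, call, return and accept. Two facts will replace a call stack:

- each cell is read by at most three steps;
- each routine of each child is called by at most one step of the parent.

The accumulator is 0 after every successful test. Hence CHECK at level $L$ accepts exactly when $B\in\mathcal B_0$.

**Layout.** Define
$$w_0=G_0,\qquad w_i=G_i\;w_{i-1}T_{i,1}\;w_{i-1}T_{i,2}\cdots w_{i-1}T_{i,\beta_i}.$$
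The *header* $G_i$ starts with the label $\langle i\rangle$, and the *table* $T_{i,u}$ starts with $\langle i,u\rangle$. Identify blocks of level $i$ with products $X\times Y$ of two copies of $w_i$ in $w_L$. Child $(u,v)$ is the product of the $u$th copy of $w_{i-1}$ in $X$ and the $v$th copy in $Y$.

For $i<L$, the first field of $G_i$ is called $J$. It is followed by one field $I_\xi$ for each cell $\xi$. In block $X\times Y$, cell $\xi$ is the product of the field $I_\xi$ of $X$ and the field $J$ of $Y$. These rectangles are pairwise disjoint.

**Code.** Different formal names below get different binary names. Names of steps and routines include their level. For a step $\sigma$ of level $i$, let $\sigma^+$ be the next step of its routine. Use the abbreviations

- FIND$_i$($W$) for LEFT($i$) RIGHT($W$);
- JUMP($\sigma$) for FIND$_i$($\sigma^*$) SWAP.

For every step $\sigma$ of level $i$, the header $G_i$ contains the fragment $\langle\sigma^*\rangle$ FIND$_i$($\sigma$) SWAP. It also contains one of the following fragments.

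| Step $\sigma$ | Fragment in $G_i$ |
|---|---|
| test | $\langle\sigma\rangle$ TEST JUMP($\sigma^+$) |
| accept | $\langle\sigma\rangle$ ACCEPT |
| the $a$th step reading $\xi$ | $\langle\sigma\rangle$ LEFT($i$) READ$_a$ JUMP($\sigma^+$) |
| call | $\langle\sigma\rangle$ FIND$_i$($\sigma^\circ$) SWAP |
| return from routine $R$ | $\langle\sigma\rangle$ FIND$_i$($R$) SWAP |

The fragments reading $\xi$ are placed immediately before $I_\xi$. The label $\langle L\rangle$ is immediately followed by a JUMP to the first step of CHECK.

For each routine $R$ of level $i-1$, each table $T_{i,v}$ contains

- (i) $\langle R\rangle$ RIGHT($R,v$) SWAP.

For each step $\sigma$ of level $i$ that calls $R$ in child $(u,v)$, we add two more fragments. Here $\sigma_R$ is the first step of $R$.

- (ii) In $T_{i,v}$: $\langle\sigma^\circ\rangle$ FIND$_i$($i,u$) LEFT($\sigma_R$) SWAP.
- (iii) In $T_{i,u}$: $\langle R,v\rangle$ JUMP($\sigma^+$).

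**Execution.** Say that the interpreter is *at step $\sigma$ in block $X\times Y$* of level $i$ if $x$ is active and on $\langle\sigma\rangle$ in $X$, and LEFT($i$) would take $y$ to the start of $Y$. We check that each kind of step leads to the correct next situation.

In JUMP($\sigma$), head $x$ sends $y$ to $\langle\sigma^*\rangle$ in $Y$. Then $y$ sends $x$ to $\langle\sigma\rangle$ in $X$ and makes it active. So jumps stay in the block. This handles tests and the start of the computation.

In a read, $y$ goes to the start of $Y$ and then to $J$, while $x$ goes to $I_\xi$. The fragments immediately before $I_\xi$ have different indices $a$, so $x$ returns to the correct one.

In a call, $y$ goes to fragment (ii) in $Y$. It sends $x$ to the start of $T_{i,u}$ in $X$, and then left to $\langle\sigma_R\rangle$ in the $u$th copy of $w_{i-1}$. Head $y$ remains in $T_{i,v}$. The nearest label $\langle i-1\rangle$ on its left starts the $v$th copy of $w_{i-1}$. Thus the interpreter is at $\sigma_R$ in child $(u,v)$.

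When that child returns, $y$ goes to the first label $\langle R\rangle$ after the start of the $v$th copy. This is fragment (i) in $T_{i,v}$. It sends $x$ to the first label $\langle R,v\rangle$ on its right, which is fragment (iii) in $T_{i,u}$. Only one step calls $R$ in child $(u,v)$, so this fragment jumps to the correct step of the parent. This proves (a).

**Lengths.** Give the fields of $G_0$ length 1, and put $p_0=|G_0|$. For $i\ge1$, let $p_i$ be the total length of the labels and instructions in $G_i,T_{i,1},\dots,T_{i,\beta_i}$. These numbers do not depend on $D$. For $i<L$, they do not depend on $n$.

The number of fragments at level $i$ is
$$O(m_i\ell_id_i+\beta_i^2m_{i-1}\ell_{i-1}d_{i-1}),$$
and names of logarithmic length suffice. By proposition 1(b), $p_i\le n_{i-1}^{0.23}$ for large $i$, while $\tau_i,g_i\ge n_{i-1}^{1-o(1)}$. We can therefore fix a constant $D$ such that
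$$p_0+p_1\le D,\qquad p_i\le D\tau_i\ \ (i\ge2),\qquad 3p_i\le Dg_i\ \ (i\ge1).$$

For $1\le i<L$, give $J$ length $\lfloor Dg_i/3\rfloor$ and each $I_\xi$ length $\lfloor Dg_i/(3m_i\ell_id_i)\rfloor$. Both are positive, because the number $m_i\ell_id_i$ of cells in a block is at most $p_i$. This gives (c).

Pad each $G_i$ with $i\ge1$ to length $Dg_i$ with blanks. Pad each $T_{i,u}$ with $i\ge2$ to length $D\tau_i$. Pad $T_{1,u}$ so that $w_0T_{1,u}$ has length $D$. Then $|w_i|=Dn_i$ for $i\ge1$. Let $r$ be $w_L$, padded to length $Dn$.

Every copy of $w_0T_{1,u}$ is exactly one piece. A patch is primary if and only if both of its pieces contain the label $\langle0\rangle$. This gives (b).

To describe $r$, list $w_0,\dots,w_L$, replacing each copy of $w_{i-1}$ in $w_i$ by a placeholder. Replace each field and each run of blanks by its type and its length in binary. This takes $O(\log n\cdot\sum_ip_i)=o(n^{1/4})$ bits, which we pad to the required length. A machine that has $w_{i-1}$ on one tape writes $w_i$ on another in time $O(|w_i|)$. Since $\sum_i|w_i|=O(n)$, this gives (d). □

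### 3.3 Sealing the Program

Changing a few letters of $r$ could disable all the checks. To prevent this, we spread an encoding of its description over the whole image.

Let $h=\lceil n^{1/4}\rceil$. Fix a finite field $K$ with $|K|\ge c$, and let $K'$ be its smallest extension with $|K'|\ge ch$. View a description $\pi\in\{0,1\}^h$ as a polynomial over $K'$ of degree less than $h$. List the values $\mathrm{Tr}_{K'/K}(a'\pi(a))$ for all $a,a'\in K'$. This is the usual concatenation of Reed–Solomon and Hadamard codes.

The list has length $O(\sqrt n)$. The lists of two different descriptions agree in at most an $h/|K'|+1/|K|\le2/c$ fraction of positions. The *seal* of $\pi$ is its list, repeated cyclically to length $n$. It is computable in time $O(n)$. For large $n$, the seals of different descriptions differ in at least $\alpha n$ positions.

Let $N$ be the following nondeterministic multitape machine. Its input is a sequence of $n$ pairs, each consisting of a piece and an element of $K$. It guesses $\pi\in\{0,1\}^h$. It accepts if the pieces spell the word that the machine of lemma 5(d) produces from $\pi$, and the second components spell the seal of $\pi$. For a suitable constant $C$, it accepts our word $r$, paired with the seal of its description, within $C(n-1)$ steps.

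Such a computation fits in an $n\times n$ *tableau* over a fixed alphabet, as follows. Split each tape at its head into two stacks. Row $y$ shows the stacks after $Cy$ steps. Each stack starts in column 0, has one letter per position, and is folded back and forth over a constant number of tracks. Every position in the row also shows the current state and the next $C$ transitions. An accepting machine idles.

Between consecutive rows, each stack shifts by a bounded amount and changes only near its top. So a tableau is valid if and only if it satisfies fixed conditions on windows of bounded size. These include the conditions that row 0 is the initial configuration and that the last row is accepting.

We can now define the automaton. The color of a pixel has five components: a *column piece*, a *row piece*, a *seal letter* from $K$, a *tableau letter*, and a $D\times D$ *patch* of bits.

> **AUTOMATON $A_c$**
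>
> Given an $n\times n$ image,
>
> 1. Scan the image. Reject unless column pieces and seal letters are constant along columns, and row pieces are constant along rows.
> 2. Walk along the diagonal. Reject unless the two pieces agree at every diagonal pixel.
> 3. Scan the image. Reject unless the tableau letters form an accepting tableau of $N$ on the input given by the column pieces and seal letters.
> 4. Run the interpreter on the word spelled by the pieces and the matrix formed by the patches.

In step 4, the two heads are the two coordinates of the automaton. Their offsets within the pieces are kept in its state. Thus $A_c$ is a deterministic finite automaton that depends only on $c$. Let $\mathcal P_c$ be its property.

## 4 The Lower Bounds

Define a map $\psi$ on colors. It keeps the seal letter, keeps the patch if both pieces contain the label $\langle0\rangle$, and erases everything else. By the fact in section 1.1, $\psi(\mathcal P_c)$ is a tiling property.

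For large $n$, fix the word $r$ of lemma 5, the seal of its description, and an accepting tableau. Let $M(B)$ be the image with these components and with patches taken from $B$. If $B\in\mathcal B_0$, then $M(B)\in\mathcal P_c$. For $1\le t\le k_L$, put
$$\varepsilon_t=\alpha^2\,\frac{k_L+1-t}{\kappa_L}=\alpha^2\Big(1-\frac{t+3}{\kappa_L}\Big).$$

**Lemma 6.** *If $B\in\mathcal B_{e_t}$, then $\psi(M(B))$ is $\varepsilon_t$-far from $\psi(\mathcal P_c)$, and $M(B)$ is $\varepsilon_t$-far from $\mathcal P_c$.*

*Proof.* Since $\psi$ does not increase distances, it suffices to prove the first claim. Let $M'\in\mathcal P_c$ be an $n\times n$ image. By steps 1–3 of the automaton, its pieces and seal come from some description $\pi'$.

If $\pi'$ is not our description, the seal letters differ in at least $\alpha n^2\ge\varepsilon_tn^2$ pixels.

Otherwise, $M'$ has the word $r$, and hence the same primary patches. By lemma 5(a), its matrix $B'$ lies in $\mathcal B_0$. Then $B+B'\in\mathcal B_{e_t}$. By lemma 3, $B$ and $B'$ differ on at least an $\alpha(k_L+1-t)/\kappa_L$ fraction of the primary patches. By proposition 1(c), there are at least $\alpha n^2$ primary patches, and $\psi$ keeps all of them. □

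The next lemma is the standard indistinguishability argument for linear spaces, as in [8, 7].

**Lemma 7.** *Suppose $\varepsilon\le\varepsilon_t$, and that for every set $Q$ of at most $q$ patches some $Z\in\mathcal B_{e_t}$ vanishes on $Q$. Then $\mathcal P_c$ has no $\varepsilon$-test with $q$ queries. The same conclusion holds for $\psi(\mathcal P_c)$ if the assumption is made only for sets of primary patches.*

*Proof.* Run a test on $M(B)$, with $B$ uniform either in the linear space $\mathcal B_0$ or in its coset $\mathcal B_{e_t}$. Fix the coins of the test, and consider a leaf of the resulting decision tree. Let $Q$ be the set of patches queried on the way to that leaf, and let $Z$ be as in the assumption.

The map $B\mapsto B+Z$ is a bijection from $\mathcal B_0$ to $\mathcal B_{e_t}$ that preserves the answers to these queries. So the leaf is reached with the same probability in both cases. Consequently, the acceptance probabilities are equal. By lemma 6, an $\varepsilon$-test would accept with probability at least $2/3$ in the first case and at most $1/3$ in the second.

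For $\psi(M(B))$, answers depend on $B$ only through the primary patches, and the same proof applies. □

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is an automaton property over a finite set of colors for which every $\varepsilon$-test makes $\Omega(n^2/(\log\log n)^{25})$ queries.*

*Proof.* Choose $c$ with $\alpha^2>\varepsilon$, and consider $\mathcal P_c$. Let $\eta=(\alpha^2-\varepsilon)/2$ and $t=\lceil\eta\kappa_L\rceil$. For large $n$, we have $t\le k_L$ and $\varepsilon_t\ge\alpha^2-\eta-4/\kappa_L\ge\varepsilon$.

Let $Q$ be a set of at most $q$ patches. Let $O_i$ be the set of symbols of level $i$ that have a cell entirely covered by $Q$, and let $o_i$ be their fraction. By lemma 5(b) and proposition 1(c), $o_0\le q/(\alpha n^2)$.

Now let $1\le i<L$. The patches cover at most $qD^2$ bits, and cells are disjoint. So lemma 5(c) gives
$$|O_i|\le36\,q\,m_i\ell_id_i/g_i^2.$$
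A block of level $i$ contains at most $n_i^2$ blocks of level 0. Hence there are at least $\alpha m_in^2/n_i^2$ symbols of level $i$. Using $n_i/g_i\le4\kappa_i=O(i^2)$ and $\ell_i,d_i=O(i^{10})$, we obtain
$$o_i=O\big(i^{24}q/n^2\big),\qquad\text{so}\qquad\sum_{i<L}o_i=O\big(L^{25}q/n^2\big).$$

If $q$ is a sufficiently small constant multiple of $n^2/L^{25}$, the sum is less than $\alpha\eta\le\alpha t/\kappa_L$. Lemma 4 then gives a solution with top secret $e_t$ that vanishes on every $O_i$.

If a bit equals 1 in this solution, each of its cells has an entry outside $Q$. Set one such entry in each of these cells to 1, and set all other entries to 0. The resulting matrix lies in $\mathcal B_{e_t}$ and vanishes on $Q$. The theorem follows from lemma 7 and proposition 1(a). □

**Theorem 2.** *For every $\gamma>0$, there is a tiling property over a finite set of colors such that, for all sufficiently large $n$ and all $\varepsilon\in(0,1)$, every $\varepsilon$-test makes at least $(1-\varepsilon-\gamma)n^2$ queries.*

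*Proof.* Choose $c$ with $\alpha^2\ge1-\gamma/2$, and consider $\psi(\mathcal P_c)$. Let $n$ be large enough that $4/\kappa_L\le\gamma/2$. Suppose a test makes $\rho n^2$ queries, where $\rho<1-\varepsilon-\gamma$.

Put $t=\lfloor\rho\kappa_L/\alpha^2\rfloor+1$. Then
$$\alpha^2\Big(1-\frac{t+3}{\kappa_L}\Big)\ge\alpha^2-\rho-\frac4{\kappa_L}\ge1-\gamma-\rho>\varepsilon.$$
In particular, $t\le k_L$ and $\varepsilon_t>\varepsilon$.

A set $Q$ of at most $\rho n^2$ primary patches contains a fraction $o_0\le\rho/\alpha<\alpha t/\kappa_L$ of the symbols of level 0. Apply lemma 4 with these symbols as $O_0$ and with all other $O_i$ empty. Represent the resulting solution by placing a single 1 in each cell of each nonzero bit. This matrix lies in $\mathcal B_{e_t}$ and vanishes on $Q$, so lemma 7 rules out the test. □

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, there is an automaton property of black and white images whose $\varepsilon$-tests make $\Omega(n^2/(\log\log n)^{25})$ queries. There is also a tiling property of black and white images whose $\varepsilon$-tests make $\Omega(n^2)$ queries.*

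*Proof.* Fix $\varepsilon'\in(2\varepsilon,1)$. Take the property of theorem 1 for $\varepsilon'$, or that of theorem 2 with $\gamma=(1-\varepsilon')/2$. For a large enough power of two $a$, the Hadamard code assigns to the colors $a\times a$ black and white patterns, any two of which differ in half of their pixels.

Let $n'=\lfloor n/a\rfloor$. An $n\times n$ image has the new property if its lower left $an'\times an'$ corner is obtained from an $n'\times n'$ image with the old property by substituting these patterns.

Substitution, followed by padding with white, sends members to members. It sends $\varepsilon'$-far images to images at relative distance at least $(\varepsilon'/2)(an'/n)^2$ from the new property. This exceeds $\varepsilon$ for large $n$. A query to the new image is answered by at most one query to the old one, so both lower bounds carry over.

In the first case, an automaton recognizes the new property. It keeps its coordinates modulo $a$ in its state, checks that every complete $a\times a$ square is a pattern, and simulates $A_c$.

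In the second case, let each pixel show both a color of $A_c$ and a bit. An automaton checks that the color is constant on every complete square, and that the bits there form the pattern of its image under $\psi$. It then simulates $A_c$. Keeping only the bits gives the new property, which is therefore a tiling property. □

## 5 Conclusion and Open Problems

**The Remaining Gap for Automata.** Theorem 2 determines the worst-case query complexity of tiling properties, and hence of existential monadic second-order properties of images, including the leading constant. For automata, a power of $\log\log n$ remains, and we have not optimized the exponent. Some loss is inherent in our layout, because the $L$ levels divide the area of the image among themselves. Is every automaton property testable with $o(n^2)$ queries for fixed $\varepsilon$? A positive answer would separate the two models by their testing complexity.

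**Restricted Automata.** Our automaton has many states and revisits parts of the image from all directions. We do not know how hard the properties of automata that never move down can be. It would also be useful to find conditions on an automaton or a tiling system that guarantee a constant-query test, in the spirit of the classification for strings [4].

## References

1. A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, Priority encoding transmission, *IEEE Transactions on Information Theory* **42** (1996)
2. N. Alon, O. Ben-Eliezer and E. Fischer, Testing hereditary properties of ordered graphs and matrices, *Proceedings of FOCS* (2017)
3. N. Alon, M. Krivelevich, I. Newman and M. Szegedy, Regular languages are testable with a constant number of queries, *SIAM Journal on Computing* **30** (2001)
4. G. Bathie, N. Fijalkow and C. Mascle, The trichotomy of regular property testing, *Proceedings of ICALP* (2025)
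5. O. Ben-Eliezer, Testing local properties of arrays, *Proceedings of ITCS* (2019), arXiv:1811.07448
6. O. Ben-Eliezer and E. Fischer, Earthmover resilience and testing in ordered structures, *Proceedings of CCC* (2018)
7. O. Ben-Eliezer, E. Fischer, A. Levi and R. D. Rothblum, Hard properties with (very) short PCPPs and their applications, *Proceedings of ITCS* (2020), arXiv:1909.03255
8. E. Ben-Sasson, P. Harsha and S. Raskhodnikova, Some 3CNF properties are hard to test, *SIAM Journal on Computing* **35** (2005)
9. P. Berman, M. Murzabulatov and S. Raskhodnikova, Tolerant testers of image properties, arXiv:1503.01363
10. P. Berman, M. Murzabulatov, S. Raskhodnikova and D.-F. Ristache, Testing connectedness of images, *Proceedings of RANDOM* (2023)
11. M. Blum and C. Hewitt, Automata on a 2-dimensional tape, *Proceedings of the 8th Symposium on Switching and Automata Theory* (1967)
12. O. Carton, L. Exibard and O. Serre, Two-way two-tape automata, arXiv:1710.00213
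13. B. Durand, A. Romashchenko and A. Shen, Fixed-point tile sets and their applications, *Journal of Computer and System Sciences* **78** (2012)
14. E. Fischer and I. Newman, Testing of matrix-poset properties, *Combinatorica* **27** (2007)
15. D. Giammarresi and A. Restivo, Two-dimensional languages, in *Handbook of Formal Languages*, volume 3, Springer (1997)
16. D. Giammarresi, A. Restivo, S. Seibert and W. Thomas, Monadic second-order logic over rectangular pictures and recognizability by tiling systems, *Information and Computation* **125** (1996)
17. K. Inoue and A. Nakamura, Some properties of two-dimensional on-line tessellation acceptors, *Information Sciences* **13** (1977)
18. A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, arXiv:1505.08010
19. I. Newman and C. Sohler, Every property of hyperfinite graphs is testable, *SIAM Journal on Computing* **42** (2013)
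20. S. Raskhodnikova, Approximate testing of visual properties, *Proceedings of RANDOM* (2003)
21. R. M. Roth and V. Skachek, Improved nearly-MDS expander codes, *IEEE Transactions on Information Theory* **52** (2006)
22. A. Shamir, How to share a secret, *Communications of the ACM* **22** (1979)
23. M. Sipser and D. A. Spielman, Expander codes, *IEEE Transactions on Information Theory* **42** (1996)
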